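# Rapid mixing of the Dendrix sampler at high temperature by marking genes

Claude

*Autonomous unpublished manuscript*

The Dendrix algorithm of Vandin, Upfal, and Raphael searches for cancer driver pathways with a Markov chain on sets of k genes. Its stationary distribution is proportional to e^{cW}, where the weight W rewards coverage and exclusivity. They proved by path coupling that the chain is rapidly mixing for some c > 0. We give a short proof of this theorem that follows a single copy of the chain and uses no mixing theorem. We mark genes whose proposal would have been accepted whatever the data, and observe that a fully marked set carries no information about the starting point. If each of the n genes is mutated in at most D patients and 0 < c ≤ 1/(4kD), the ε-mixing time is at most ⌈2k² ln(k/ε)⌉, and at most ⌈4k ln(k/ε)⌉ when n ≥ 2k. The same marks give rapid mixing on m patients whenever c = O(log(mn)/(kD)).

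---

Tumors of the same type often disrupt the same pathway through different genes. The genes of such a pathway tend to be mutated in many patients collectively, but seldom together in one patient. Vandin et al. (2012) expressed this pattern as a weight on gene sets. They showed that maximizing the weight is NP-hard, analyzed a greedy algorithm under a random model of mutations, and introduced a Markov chain Monte Carlo (MCMC) algorithm that needs no such model. The MCMC algorithm is the one used in all of their experiments. Its guarantee, their Theorem 5, is our subject: for a suitable positive inverse temperature c, the chain mixes rapidly.

Their proof uses the path coupling theorem of Bubley and Dyer (1997). Two copies of the chain start at neighboring sets, their proposals and acceptance decisions are coupled, and their expected distance is shown to contract. Related chains on sets of fixed size have been analyzed by coupling when the weight is constant (see Guruswami 2016) or additive (Heng et al. 2020). For general weights, Li et al. (2016) analyzed a similar exchange chain by multicommodity flows and an eigenvalue bound.

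We replace the pair of chains with a rule for marking genes in one chain. The ideas behind the rule are classical. Marking items until the initial state is forgotten comes from card shuffling (Aldous and Diaconis 1986), in particular from Broder's argument for random transpositions (see Diaconis 1988). The closest precedents are bounding chains (Huber 2004) and the treatment of high-noise Markov random fields by Häggström and Steif (2000). Both track the part of a configuration that is known regardless of the start. Bounding variation distance through a common component goes back to Doeblin (1938). Our contribution is a marking rule for the Dendrix chain that reduces the theorem to a single expectation.

## Results

Let 𝒢 be a set of n genes measured in m patients, and let Γ(g) be the set of patients with a mutation in gene g. The weight of a set M ⊆ 𝒢 is

$$W(M)=2\Big|\bigcup_{g\in M}\Gamma(g)\Big|-\sum_{g\in M}|\Gamma(g)|.$$

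Fix k with 1 ≤ k ≤ n, and let D ≥ 1 be an upper bound on every |Γ(g)|. The choice D = m is always valid. The chain holds a set of k genes and repeatedly proposes to exchange a random member v for a random gene w.

### Marking genes

An exchange alters W by at most 2D, so it is accepted with probability at least q = e^{−2cD}. Thus, with probability q, the chain can accept without looking at the data. When this happens we mark w. A gene loses its mark when it is offered in exchange for an unmarked gene, *whether or not the exchange is accepted*.

Because of this last provision, the marks never depend on a decision that involves W. They evolve in the same way from every starting set, and once all k genes are marked, the start has been forgotten. For 0 < c ≤ 1/(4kD), the expected number of unmarked genes falls geometrically until that moment. This proves rapid mixing for every mutation matrix and every k (Theorem 1 in Methods).

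### Range of the parameter c

For larger c, marks are lost more often, but a full set of marks still appears eventually. This gives a bound for every c > 0 that is polynomial apart from a factor e^{2ckD} (Theorem 2).

Some dependence of c on the input is unavoidable: with k = 2 and n = 4, the mixing time can be at least e^{cm/2}/4. Moreover, for k ≥ 3, the one-step contraction used in path coupling cannot hold for all matrices unless c ≤ 3/(kD), a range in which Theorem 2 gives rapid mixing. Both examples are in Supplemental Material B. The proof of Theorem 1 uses neither these examples nor Theorem 2.

## Discussion

The marking argument dispenses with the path coupling theorem, the joint construction of two chains, and the comparison of acceptance probabilities at two different states. It needs only a lower bound on the acceptance probability, linearity of expectation, and Markov's inequality. It therefore applies unchanged to any weight that varies by at most 2D in one exchange. This bears on the alternative weights that Vandin et al. (2012) suggest, for which they note that their analysis would need modification.

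Our comparison is with the proof as described in their Methods. We have not consulted the calculation in their supplement, and instead bound the reach of its contraction hypothesis in Supplemental Material B. Our results do not explain the good empirical performance that they report at c = 0.5. By the four-gene example, such an explanation would require assumptions on the data.

## Methods

### The Markov chain

We write M − v + w for (M ∖ {v}) ∪ {w}.

**Initialization:** Let M₀ be any set of k genes.

**Iteration:** For t = 0, 1, …:

1. Draw w ∈ 𝒢, v ∈ M_t, and U ∈ [0, 1] uniformly and independently.
2. If w ∉ M_t and U ≤ exp(c[W(M_t − v + w) − W(M_t)]), set M_{t+1} = M_t − v + w. Otherwise set M_{t+1} = M_t.

This is the chain of Vandin et al. (2012). We have made explicit that proposing a gene already in the set leaves the set unchanged, as is necessary for its size to remain k.

Let P be the transition matrix. Each exchange and its reverse are both proposed with probability 1/(kn), so π(M) ∝ e^{cW(M)} satisfies detailed balance and is stationary. For 0 < ε < 1, the mixing time τ(ε) is the least t such that

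$$\|P^t(I,\cdot)-\pi\|=\tfrac12\sum_M|P^t(I,M)-\pi(M)|\le\varepsilon$$

for every starting set I. Rapid mixing means that τ(ε) is at most a polynomial in m, n, and log(1/ε).

### Proof of rapid mixing

Put a = (n − k + 1)/n. Then a ≥ 1/k, because k(n − k + 1) − n = (k − 1)(n − k) ≥ 0. Also a ≥ 1/2 when n ≥ 2k.

**Theorem 1.** *For every mutation matrix, every 1 ≤ k ≤ n, and every 0 < c ≤ 1/(4kD),*

$$\tau(\varepsilon)\le\Big\lceil \frac{2k}{a}\ln\frac{k}{\varepsilon}\Big\rceil\le\Big\lceil 2k^2\ln\frac{k}{\varepsilon}\Big\rceil .$$

*In particular, the chain is rapidly mixing for these values of c.*

*Proof.* Adding a gene g to a set changes W by +1 or −1 for each patient in Γ(g). An exchange therefore changes W by at most 2D, and is accepted whenever U ≤ q, where q = e^{−2cD}.

Define the set S_t of marked genes by S₀ = ∅ and the following rule:

> If w is already marked, change nothing. Otherwise, erase the mark on v if it has one, and then mark w if U ≤ q.

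By induction, S_t ⊆ M_t. Indeed, if w is marked, then w ∈ M_t and neither set changes. Otherwise, only v can leave M_t, and U ≤ q guarantees that w ∈ M_{t+1}.

Let σ be the first time that |S_t| = k. Then M_σ = S_σ.

*The start is forgotten at time σ.* Given the entire past, v equals each marked gene with probability 1/k, independently of w and U. If v is unmarked, the rule does not use its identity. Hence (S_t) is a Markov chain whose law does not depend on M₀. The same is therefore true of

$$\mu_t(M):=\Pr(\sigma\le t,\ M_t=M)=\sum_{s\le t}\ \sum_{|R|=k}\Pr(\sigma=s,\ S_s=R)\,P^{t-s}(R,M).$$

Taking M₀ = I gives P^t(I, ·) ≥ μ_t, and drawing M₀ from π gives π ≥ μ_t. Since μ_t has total mass Pr(σ ≤ t),

$$\|P^t(I,\cdot)-\pi\|\le\Pr(\sigma>t).\tag{1}$$

*The time σ comes quickly.* Let u_t = k − |S_t| for t < σ, and u_t = 0 for t ≥ σ. Condition on the past at a time t < σ, so that u_t ≥ 1. The gene w is unmarked with probability at least a. Given that it is, the step erases a mark with probability 1 − u_t/k and adds one with probability q. Since 1 − q ≤ 2cD ≤ 1/(2k), the expected change in u_t is then

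$$1-q-\frac{u_t}{k}\le-\frac{u_t}{2k}.$$

If w is marked, nothing changes. Thus E[u_{t+1}] ≤ (1 − a/(2k)) E[u_t], and

$$\Pr(\sigma>t)\le \mathrm E[u_t]\le k\,e^{-at/(2k)}.$$

Together with (1), this proves the theorem. ∎

### Extension to larger values of c

The construction of the marks and of μ_t did not use the restriction on c. A different estimate of σ gives the following (proved in Supplemental Material A).

**Theorem 2.** *Let T = ⌈k ln(2k)⌉. For every mutation matrix, every 1 ≤ k ≤ n, and every c > 0,*

$$\tau(\varepsilon)\le\Big\lceil \frac{4T}{a}\,e^{2ckD}\Big\rceil\,\Big\lceil\log_2\frac1\varepsilon\Big\rceil .$$

*In particular, for any constant C, the chain is rapidly mixing when 0 < c ≤ C ln(mn)/(kD).*

## Supplemental Material

### A. Proof of Theorem 2

Assume k < n, since otherwise there is only one state. Call a step *active* if w is unmarked.

Store M_t in k numbered slots, so that drawing v amounts to drawing a uniform slot. A gene that enters the set takes the slot of v. If a step marks a gene w that was already in the set, let v and w trade slots. With this convention, an active step chooses a uniform slot and leaves it marked exactly when U ≤ q. It does not change which other slots are marked. Whether a step is active depends only on w and the past, so the slots and the values of U at active steps are independent and uniform.

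In a block of T active steps, every slot is chosen with probability at least 1 − k(1 − 1/k)^T ≥ 1/2. Given such a sequence of slots, the last visits to the k slots all have U ≤ q with probability q^k. Hence, whatever the past, a block ends with all slots marked with probability at least q^k/2. The number N of active steps up to time σ therefore satisfies E[N] ≤ 2Tq^{−k}.

Before σ, each step is active with conditional probability at least a, so

$$\mathrm E[N]\ge a\sum_{t\ge0}\Pr(\sigma>t)=a\,\mathrm E[\sigma].$$

For L = ⌈4Tq^{−k}/a⌉, Markov's inequality now gives Pr(σ > L) ≤ 1/2. All rows of P^L thus dominate the same measure μ_L, which has mass at least 1/2. This common part cancels when P^L is applied to the difference of two distributions. Every L steps therefore at least halve the variation distance to π, and τ(ε) ≤ L⌈log₂(1/ε)⌉. ∎

### B. Two examples

**No constant c works for all matrices.** Take n = 4 and k = 2. Let the m patients be divided equally among the mutation patterns 1010, 1001, 0110, and 0101, and take D = m/2. The sets I = {1, 2} and {3, 4} have weight m, and the other four pairs have weight m/2.

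Thus π(I) ≤ 1/2, while the chain leaves I with probability at most e^{−cm/2} per step. It follows that

$$\|P^t(I,\cdot)-\pi\|\ge\tfrac12-te^{-cm/2},\qquad\text{so}\qquad \tau(1/4)\ge\tfrac14e^{cm/2}=\tfrac14e^{ckD/2}.$$

On this family, rapid mixing requires c = O(log m/(kD)), matching Theorem 2.

**One-step contraction requires c ≤ 3/(kD) for k ≥ 3.** The path coupling criterion used by Vandin et al. (2012, Theorem 4) concerns sets X and Y that differ by one exchange. It asks for a coupling of their successors X′ and Y′ with E|Y′ ∖ X′| < 1.

Let k ≥ 3 and m = D. Let X consist of k genes that are never mutated, and let every other gene be mutated in all patients. Take Y = X − y + z, with y ∈ X and z ∉ X. Under any coupling,

$$\mathrm E|Y'\setminus X'|\ge\sum_{g\in Y}\big[\Pr(g\in Y')-\Pr(g\in X')\big].$$

As n → ∞, the proposed gene lies outside X ∪ Y with probability tending to 1. From X, such a proposal is always accepted. From Y, it is accepted with probability 1 if v = z, and with probability e^{−cD} otherwise. The term g = z therefore tends to 1 − 1/k, and each of the other k − 1 terms tends to (1 − e^{−cD})/k. The sum tends to (1 − 1/k)(2 − e^{−cD}).

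Contraction for all n thus requires e^{−cD} ≥ (k − 2)/(k − 1), which implies cD ≤ 1/(k − 2) ≤ 3/k.

## References

Aldous D, Diaconis P. 1986. Shuffling cards and stopping times. *Am Math Monthly* **93**: 333–348.

Bubley R, Dyer M. 1997. Path coupling: A technique for proving rapid mixing in Markov chains. In *Proceedings of the 38th Annual Symposium on Foundations of Computer Science*, pp. 223–231.

Diaconis P. 1988. *Group representations in probability and statistics*, Chapter 4. Institute of Mathematical Statistics, Hayward, CA.

Doeblin W. 1938. Exposé de la théorie des chaînes simples constantes de Markoff à un nombre fini d'états. *Rev Math Union Interbalkan* **2**: 77–105.

Guruswami V. 2016. Rapidly mixing Markov chains: A comparison of techniques (a survey). arXiv:1603.01512.

Häggström O, Steif JE. 2000. Propp–Wilson algorithms and finitary codings for high noise Markov random fields. *Combin Probab Comput* **9**: 425–439.

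Heng J, Jacob PE, Ju N. 2020. A simple Markov chain for independent Bernoulli variables conditioned on their sum. arXiv:2012.03103.

Huber M. 2004. Perfect sampling using bounding chains. *Ann Appl Probab* **14**: 734–753.

Li C, Jegelka S, Sra S. 2016. Fast mixing Markov chains for strongly Rayleigh measures, DPPs, and constrained sampling. arXiv:1608.01008.

Vandin F, Upfal E, Raphael BJ. 2012. De novo discovery of mutated driver pathways in cancer. *Genome Res* **22**: 375–385.
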